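# ALL SIGN-ALIGNED DIVERGENCES: A CLASSIFICATION AND A CONSERVATIVE REPAIR OF REVERSE KL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A distillation loss is *sign-aligned* if gradient descent never raises the logit of an over-allocated token and never lowers that of an under-allocated one. Recent work shows that forward KL is the only smooth f-divergence with this property, and repairs reverse KL with an update, m-RKL, that is not the gradient of any loss. We determine all sign-aligned divergences, assuming only the data processing inequality. Each teacher–student pair has a *profile*, a curve whose area is forward KL and whose height is total variation. A divergence is sign-aligned exactly when it is an increasing, translation-invariant functional of this curve. It follows that, within any total variation budget, every sign-aligned divergence regards dropping a mode as the worst error. The classification also yields c-RKL, a true divergence whose gradient is the reverse KL log-ratio field clipped at a self-determined level. This gradient is strictly sign-aligned, zero-sum and tail-damped, with a Lipschitz constant independent of the teacher and the vocabulary. Finally, the additive sign-aligned divergences are exactly the nonnegative combinations of forward KL and Hilbert's projective metric.

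## 1 INTRODUCTION

On-policy distillation trains a student by reducing a divergence from the teacher at prefixes that the student generates (Agarwal et al., 2024). Several recent analyses compare divergences through their logit gradients. Luong et al. (2026) find that reverse KL (RKL) keeps raising the target logit after its probability has matched the teacher's. Strauss et al. (2026) show that RKL gradients can nearly vanish far from the teacher, unlike those of forward KL (FKL). Huang et al. (2026) show that clipping FKL term by term reverses gradient signs.

Our starting point is Anonymous (2027), who require every logit gradient to have the sign of the student–teacher probability gap. They prove that FKL is the only f-divergence with a twice differentiable generator that meets this requirement. To combine the correct signs with RKL's damping of unlikely tokens, they give up having a loss and use the non-conservative field m-RKL. Between f-divergences and arbitrary fields lies a large class that their analysis does not cover. *Which divergences are sign-aligned, and how much of reverse KL can such a divergence keep?*

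A related condition appears in inequality measurement. Lambert & Lanza (2006) study the income level above which a raise increases an index. Cowell & Flachaire (2018) ask that moving one income away from equality never reduce the index. Among the scale-invariant indices they study, this condition and the transfer principle select the mean logarithmic deviation, which is FKL with a uniform teacher. These results, like the uniqueness theorem above, concern particular functional forms. We assume no functional form and no continuity.

Our contributions are as follows:

- We classify all sign-aligned divergences and identify the order on teacher–student pairs that they jointly define (Theorem 1).
- We prove that additivity leaves only FKL and Hilbert's projective metric (Theorem 2).
- We prove that mode dropping is the worst case for every sign-aligned divergence. In particular, RKL-type tail damping forces the divergence below total variation (Theorem 3).
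- We construct c-RKL, which has the three properties that motivate m-RKL and is also a gradient (Theorem 4).

## 2 PRELIMINARIES

### 2.1 PAIRS AND LOGIT GRADIENTS

A *pair* $P=(p,q)$ consists of a teacher $p$ and a student $q=\operatorname{softmax}(z)$, both strictly positive, on a finite vocabulary of any size. Put $r_k=q_k/p_k$ and $\ell_k=\log r_k$. Token $k$ is *over-allocated* if $\ell_k>0$ and *under-allocated* if $\ell_k<0$. We write

$$\mathrm{FKL}=-\sum_k p_k\ell_k,\qquad \mathrm{RKL}=\sum_k q_k\ell_k,\qquad \mathrm{TV}=\sum_k(q_k-p_k)_+,\qquad H=\ell_{\max}-\ell_{\min}.$$

The quantity $H$ is Hilbert's projective metric.

A field $G$ has *strict local sign monotonicity* (SLSM) if $\operatorname{sign}G_k=\operatorname{sign}(q_k-p_k)$ for all pairs and tokens (Anonymous, 2027). Let $S^+$ and $S^-$ be the sums of $q_k\ell_k$ over the over- and under-allocated tokens. The m-RKL field equals $q_k\ell_k$ on the former and $\alpha q_k\ell_k$ on the latter, where $\alpha=S^+/|S^-|\ge1$.

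### 2.2 DIVERGENCES AND DATA PROCESSING

A *channel* is a stochastic matrix $K$ between finite vocabularies, with unused outputs discarded. A *divergence* is a real-valued function on all pairs such that

$$D(p,p)=0,\qquad D(Kp,Kq)\le D(p,q)\quad\text{for every channel }K.$$

This is the axiomatic notion of Gour & Tomamichel (2021), restricted to positive vectors. It includes all f-divergences and Rényi divergences.

Let $R_P$ be the random variable equal to $r_k$ with probability $p_k$. We use the following theorem of Blackwell (1953): *$P$ is the image of $P'$ under a channel if and only if $\mathbb E(R_P-t)_+\le\mathbb E(R_{P'}-t)_+$ for every $t>0$.*

### 2.3 THE PROFILE OF A PAIR

The *profile* of $P$ is the function

$$w_P(s)=\min\Big\{\sum_k(p_k-e^{-s}q_k)_+,\ \sum_k(e^{-s}q_k-p_k)_+\Big\},\qquad s\in\mathbb R. \tag{1}$$

The first sum is the smaller for $s\le0$, and the second for $s\ge0$. Since $\mathbb E(R_P-t)_+=t\,w_P(\log t)+(1-t)_+$, Blackwell's condition reads $w_P\le w_{P'}$.

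The sums in Eq. (1) are hockey-stick divergences. Part (ii) of the next lemma is their standard integral representation (Liese & Vajda, 2006), which also appears in option pricing (Carr & Madan, 1998).

**Lemma 1 (Profile Calculus).** *(i) The profile is 1-Lipschitz and is positive exactly on $(\ell_{\min},\ell_{\max})$. Its maximum is $w_P(0)=\mathrm{TV}$.*

*(ii) Let $F$ have a locally Lipschitz derivative on $(0,\infty)$, with $t^2F''(t)=\kappa(\log t)$ almost everywhere. Then, for every $c$,*

$$\int w_P(s)\,\kappa(s-c)\,ds=\sum_k p_kF(e^{-c}r_k)-F(e^{-c}). \tag{2}$$

*In particular, $\mathrm{FKL}=\int w_P(s)\,ds$ and $\mathrm{RKL}=\int w_P(s)e^s\,ds$.*

See Appendix A.1 for the proof.

## 3 METHODOLOGY

### 3.1 SIGN ALIGNMENT: A COMPLETE CLASSIFICATION

We first state sign alignment in a form that needs no derivatives.

**Definition 1 (Sign Alignment).** An *aligned move* changes one logit $z_k$ so that the new $q_k$ lies weakly between the old $q_k$ and $p_k$. The move is *exact* if the new $q_k$ equals $p_k$. A divergence is *sign-aligned* if no aligned move increases it.

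For a differentiable divergence with logit gradient $G$, this means $G_k(q_k-p_k)\ge0$ everywhere. Thus SLSM implies sign alignment.

**Definition 2 (Profile Order).** We write $P\preceq P'$ if there is a $c\in\mathbb R$ such that $w_P(s)\le w_{P'}(s+c)$ for all $s$.

**Theorem 1 (Classification of Sign-Aligned Divergences).** *For any pairs $P$ and $P'$, the following are equivalent.*

- *(a) $P\preceq P'$.*
- *(b) $P$ is obtained from $P'$ by a channel, at most one exact aligned move, and a second channel.*
- *(c) $D(P)\le D(P')$ for every sign-aligned divergence $D$.*
- *(d) $D(P)\le D(P')$ for every $C^\infty$ divergence $D$ whose gradient satisfies SLSM.*

*Moreover, a real-valued function $D$ with $D(p,p)=0$ is a sign-aligned divergence if and only if $P\preceq P'$ implies $D(P)\le D(P')$.*

The proof is in Appendix A.2. Data processing makes a divergence an increasing functional of the profile, and sign alignment adds exactly one requirement: invariance under translation. Statement (d) shows that smoothness and strict signs impose no further comparisons.

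The area of the profile is translation-invariant, which explains why FKL is aligned. The weight $e^s$ in RKL is not, which explains its sign reversals. The height TV, the width $H$ and all the norms $\|w_P\|_{L^\beta}$ are sign-aligned too. Total variation is itself an f-divergence, and it escapes the earlier uniqueness theorem because its generator has a corner.

For a less obvious example, Eq. (2) gives $\chi^2:=\sum_k(p_k-q_k)^2/q_k=2\int w_P(s)e^{-s}ds$. A translation multiplies RKL and $\chi^2$ by reciprocal factors. Hence the product $\mathrm{RKL}\cdot\chi^2$ is sign-aligned, although neither factor is.

The classification also tells us what a sign-aligned update achieves, whether or not it is conservative.

**Proposition 1 (Simultaneous Descent).** *An update $z_k\leftarrow z_k-\theta_k\ell_k$ with arbitrary $\theta_k\in[0,1]$ increases no sign-aligned divergence.*

Every sufficiently small step along an SLSM field has this form. For m-RKL, any step size $\eta\le1/\alpha$ suffices. Its known descent guarantee for FKL therefore extends, as non-increase, to TV, to $H$ and to the whole class. The proof is in Appendix A.3.

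### 3.2 FORWARD KL: UNIQUENESS UNDER ADDITIVITY

FKL regains a special place if the divergence must add over independent positions. Following Mu et al. (2021), an *additive divergence* is a nonnegative function of two probability measures on a common Polish space with four properties. It vanishes on equal measures, satisfies data processing, adds over products, and is finite when the log-likelihood ratio is bounded.

**Theorem 2 (Additive Sign-Aligned Divergences).** *An additive divergence is sign-aligned on finite vocabularies if and only if it equals $a\,\mathrm{FKL}+b\,H$ there, for constants $a,b\ge0$.*

Since $H$ is not differentiable, the differentiable examples are the multiples of FKL. See Appendix A.4 for the proof.

### 3.3 REVERSE KL: WHAT SIGN ALIGNMENT CANNOT KEEP

For $0<\varepsilon<\delta<1$, define the *mode-dropping pair*

$$P_{\delta,\varepsilon}=\big((\delta,1-\delta),(\varepsilon,1-\varepsilon)\big).$$

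As $\varepsilon\to0$, RKL charges only $-\log(1-\delta)$ for this error. It can charge arbitrarily much for placing far less mass on a token that the teacher nearly excludes. This asymmetry underlies its mode-seeking behavior, and no sign-aligned divergence has it.

**Theorem 3 (Mode Dropping Is the Worst Case).** *Let $D$ be a sign-aligned divergence and let $\delta\in(0,1)$.*

*(i) If $P'=(p',q')$ has a token set $U$ with $p'(U)-e^{H(P)}q'(U)\ge\mathrm{TV}(P)$, then $D(P)\le D(P')$. Consequently,*

$$\sup\{D(P):\mathrm{TV}(P)<\delta\}=\lim_{\varepsilon\to0}D(P_{\delta,\varepsilon}). \tag{3}$$

*(ii) If $D\ge\lambda\,\mathrm{RKL}$ on all pairs for some $\lambda>0$, then*

$$\liminf_{\varepsilon\to0}\frac{D(P_{\delta,\varepsilon})}{\mathrm{FKL}(P_{\delta,\varepsilon})}\ge\lambda.$$

*(iii) Suppose $D$ is $C^1$ in the logits and $|G_k|\le Lq_k|\ell_k|$ on every under-allocated token of every pair. Then $D\le L\,\mathrm{TV}$.*

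The proof is in Appendix A.5. Parts (ii) and (iii) force a choice. A sign-aligned divergence that keeps RKL's penalty on spurious tokens inherits FKL's penalty on dropped modes. One that damps the tail in the sense of (iii) must be bounded.

### 3.4 c-RKL: A CONSERVATIVE CORRECTION

Theorem 1 suggests making $\int w_P(s)e^s\,ds$ translation-invariant by maximizing over translations. That maximum is infinite, so we first truncate the weight:

$$D_{\text{c-RKL}}(P)=\max_{c\in\mathbb R}\int_{-\infty}^{c}w_P(s)\,e^{s-c}\,ds. \tag{4}$$

This divergence has a simple closed form. Let the *clipping level* $\tau$ be the smallest solution of

$$\sum_k q_k\min(\ell_k,\tau)=0. \tag{5}$$

**Theorem 4 (Clipped Reverse KL).** *Eq. (4) defines a sign-aligned divergence that is $C^1$ in the logits. Its value and gradient are*

$$D_{\text{c-RKL}}=\sum_k(e^{-\tau}q_k-p_k)_+,\qquad G_k=e^{-\tau}q_k\min\Big(\log\frac{q_k}{p_k},\,\tau\Big). \tag{6}$$

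*It has the following properties.*

*(i) If $q\ne p$, then $0<\tau<1$. The gradient satisfies SLSM and sums to zero.*

*(ii) Every token has $|G_k|\le q_k|\ell_k|$. Under-allocated tokens also have $|G_k|\ge e^{-1}q_k|\ell_k|$.*

*(iii) $\max\{\tfrac12\mathrm{TV}^2,\ e^{-\ell_{\max}}\mathrm{RKL}\}\le D_{\text{c-RKL}}\le\min\{\mathrm{TV},\mathrm{RKL}\}$, and $D_{\text{c-RKL}}(P_{\delta,\varepsilon})\to\delta$ as $\varepsilon\to0$.*

*(iv) For every teacher and vocabulary, $\|G(z)-G(z')\|_1\le15\|z-z'\|_\infty$.*

*(v) Gradient descent on the logits with any fixed step $\eta\in(0,1]$ increases no sign-aligned divergence, and $q$ converges to $p$ from every initialization.*

See Appendix A.6 for the proof. By (iii), c-RKL agrees with RKL to second order at the teacher, and it shows that the constant in Theorem 3(iii) is sharp.

Both m-RKL and c-RKL start from the field $q_k\ell_k$, whose positive part is too large for it to sum to zero. The former amplifies the negative part. The latter clips the positive part, and the factor $e^{-\tau}$ then makes the field an exact gradient.

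**Implementation.** Sort the tokens so that $\ell_1\ge\dots\ge\ell_V$. Appendix A.6 shows that

$$\tau=\max_{1\le j\le V}\frac{-\sum_{k>j}q_k\ell_k}{\sum_{k\le j}q_k}. \tag{7}$$

One sort and two cumulative sums thus give the loss and its gradient. There is no hyperparameter.

## 4 WORKED EXAMPLES

Table 1 evaluates the four fields on two pairs. Example A has $p=(0.6,0.3,0.1)$ and $q=(0.1,0.4,0.5)$, so $\tau=\frac19\log6$. Example B has $p=(0.5,0.5)$ and $q=(0.001,0.999)$.

Table 1: Logit fields, rounded to three decimals.

| Field | A: $G_1$ | A: $G_2$ | A: $G_3$ | B: $G_1$ | SLSM | Gradient of a loss |
|---|---|---|---|---|---|---|
| FKL | −0.500 | 0.100 | 0.400 | −0.499 | yes | yes |
| RKL | −0.253 | −0.181 | 0.434 | −0.007 | no | yes |
| m-RKL | −0.920 | 0.115 | 0.805 | −0.691 | yes | no |
| c-RKL | −0.147 | 0.065 | 0.082 | −0.006 | yes | yes |

**Signs.** Token 2 of Example A is over-allocated. RKL raises its logit, while the other three fields lower it.

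**Tail damping.** In Example B, c-RKL damps the unlikely token as RKL does, whereas m-RKL pulls harder than FKL. This reflects a general fact. Since $\ell_k\ge1-1/r_k$, the total upward pull of m-RKL is $S^+\ge\mathrm{TV}$, and TV is the total upward pull of FKL. The factor $q_k$ in m-RKL only determines how this pull is shared among the under-allocated tokens.

## 5 CONCLUSION

The sign-aligned divergences are exactly the increasing, translation-invariant functionals of the profile. None of them combines RKL's unbounded penalty on spurious tokens with its bounded penalty on dropped modes. Sign alignment, zero sum and tail damping, however, are all available from the single divergence c-RKL.

The classification uses data processing across vocabulary sizes, and the descent guarantees concern free logits at one position. We have not trained language models with c-RKL, so its empirical performance is untested.

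## A PROOFS OF STATEMENTS

For a positive random variable $X$ with finitely many values, define

$$A_X(t)=\mathbb E(t-X)_+,\qquad B_X(t)=\mathbb E(X-t)_+,\qquad W_X=\min(A_X,B_X).$$

Both $A_X$ and $B_X$ are convex. The first is nondecreasing and the second is nonincreasing. Since $A_X(t)-B_X(t)=t-\mathbb EX$, we have $W_X=A_X$ below the mean and $W_X=B_X$ above it.

If $X=mR_P$ with $m>0$, then

$$W_X(t)=t\,w_P(\log(t/m)). \tag{8}$$

Hence $P\preceq P'$ if and only if $W_X\le W_Y$ for some positive multiples $X$ of $R_P$ and $Y$ of $R_{P'}$.

### A.1 PROOF OF LEMMA 1 (PROFILE CALCULUS)

*Proof.* The support and the value at zero follow from Eq. (1). Away from finitely many points, the derivative of $w_P$ is $\sum_{\ell_k<s}e^{-s}q_k\in[0,1]$ for $s<0$. For $s>0$ it is $-\sum_{\ell_k>s}e^{-s}q_k\in[-1,0]$. This proves (i).

For (ii), put $m=e^{-c}$ and $X=mR_P$. Taylor's formula gives

$$F(x)-F(m)-F'(m)(x-m)=\int_0^m(t-x)_+F''(t)\,dt+\int_m^\infty(x-t)_+F''(t)\,dt.$$

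Taking expectations yields $\mathbb EF(X)-F(m)=\int_0^\infty W_X(t)F''(t)\,dt$. Now use Eq. (8) and substitute $t=e^{s-c}$. The two special cases are $F(t)=-\log t$ and $F(t)=t\log t$, with $c=0$. □

### A.2 PROOF OF THEOREM 1 (CLASSIFICATION)

**Lemma 2 (Contraction Toward a Mean).** *Let $X$ and $Y$ be positive random variables on the same finite probability space, and let $m\in\{\mathbb EX,\mathbb EY\}$. If $X$ lies weakly between $Y$ and $m$ at every outcome, then $W_X\le W_Y$.*

*Proof.* Pointwise comparison gives $A_X\le A_Y$ on $(0,m]$ and $B_X\le B_Y$ on $[m,\infty)$. By the choice of $m$, either $A_X(m)=B_X(m)$ or $A_Y(m)=B_Y(m)$. In both cases,

$$B_X(m)\le A_Y(m),\qquad A_X(m)\le B_Y(m).$$

For $t\ge m$, we get $B_X(t)\le B_X(m)\le A_Y(m)\le A_Y(t)$. Together with $B_X(t)\le B_Y(t)$, this gives $W_X(t)\le B_X(t)\le W_Y(t)$. For $t\le m$, exchange the roles of $A$ and $B$. □

*Proof of Theorem 1.* The implications (b) ⇒ (c) ⇒ (d) are immediate.

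**Step 1: Channels and Aligned Moves Lower the Profile**

A channel lowers the profile pointwise, by Blackwell's theorem.

For an aligned move at token $k$, let $Y$ and $X$ take the values $e^{z_j}/p_j$ before and after the move, with probabilities $p_j$. They agree except at $k$, and $\mathbb EX$ is the new softmax normalizer. If $k$ was over-allocated, then $\mathbb EX\le X_k\le Y_k$. If it was under-allocated, the reverse inequalities hold. Lemma 2 gives $W_X\le W_Y$.

Therefore every $\preceq$-monotone function that vanishes at $q=p$ is a sign-aligned divergence.

**Step 2: Construct the Move in (a) ⇒ (b)**

This step is modeled on the classical factorization of the increasing convex order into a stochastic and a convex comparison (Shaked & Shanthikumar, 2007, Chapter 4). Here the stochastic comparison must be realized by a single aligned move.

By Eq. (8), we have $W_X\le W_Y$ for $X=R_P$ and $Y=bR_{P'}$, where $b=e^{-c}$. If $b=1$, Blackwell's theorem already gives (b).

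Suppose $b>1$. Since $\mathbb E(Y-1)_+\ge b-1$, there is a smallest value $h>1$ of $Y$ with

$$\mathbb E\big[(Y-1)\mathbf 1\{1<Y\le h\}\big]\ge b-1.$$

Let the event $M$ consist of $\{1<Y<h\}$ and a fraction of $\{Y=h\}$, selected by an independent coin. Choose the fraction so that

$$\mathbb E[(Y-1)\mathbf 1_M]=b-1. \tag{9}$$

If $b<1$, take instead the largest value $h<1$ of $Y$ with $\mathbb E[(1-Y)\mathbf 1\{h\le Y<1\}]\ge1-b$. Form $M$ from $\{h<Y<1\}$ and a fraction of $\{Y=h\}$, again so that Eq. (9) holds.

In both cases, let $I$ be the closed interval with endpoints $1$ and $h$. Then $Y\in I$ on $M$, and $Y$ avoids the interior of $I$ off $M$.

Apply to $P'$ the channel that sends $M$ to a new token $*$ and leaves all other outcomes unchanged. This token has teacher mass $\pi=\Pr(M)>0$. Scale the student's unnormalized weights so that they total $b$. By Eq. (9), token $*$ has weight $\pi+b-1$, and the other tokens have total weight $1-\pi$.

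Change the logit of $*$ so that its weight becomes $\pi$. The total weight is now $1$, so this is an exact aligned move. The ratio variable of the resulting pair is

$$Y_1=\mathbf 1_M+Y\,\mathbf 1_{M^c},\qquad \mathbb EY_1=1.$$

**Step 3: Obtain the Second Channel**

For $t\le\min I$ we have $W_{Y_1}(t)=A_{Y_1}(t)=A_Y(t)$. For $t\ge\max I$ we have $W_{Y_1}(t)=B_{Y_1}(t)=B_Y(t)$. Thus $W_{Y_1}\ge W_Y\ge W_X$ outside the interior of $I$.

The interval $I$ lies on one side of $1$, the common mean of $X$ and $Y_1$. So $W_X$ is convex on $I$. Also $W_{Y_1}$ is affine on $I$, because $Y_1$ takes no value in its interior. The inequality $W_X\le W_{Y_1}$ holds at both endpoints, and hence throughout $I$.

Since the means are equal, $B_X\le B_{Y_1}$ everywhere. Blackwell's theorem supplies the second channel, which proves (b).

**Step 4: Prove (d) ⇒ (a) by Smooth Separation**

Suppose (a) fails. Then

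$$\gamma(c)=\max_s\,[w_P(s)-w_{P'}(s+c)]$$

is positive for every $c$. It is continuous and equals $\max w_P$ for large $|c|$. Hence $\gamma\ge8\zeta$ for some $\zeta>0$.

Let $\kappa$ be a smooth probability density supported in $[-\zeta,\zeta]$. For any pair $Q$, put $\tilde w_Q(x)=\int w_Q(s)\kappa(s-x)\,ds$. Lemma 1(i) gives $|\tilde w_Q-w_Q|\le\zeta$. By Eq. (2), $\tilde w_Q(x)$ is jointly $C^\infty$ in $(Q,x)$.

Choose points $s_1,\dots,s_n$ of the compact set $\{w_P\ge8\zeta\}$ so that each point of this set is within $\zeta$ of some $s_i$. Let $\phi$ be smooth and nondecreasing, and vanish exactly on $(-\infty,0]$. Define

$$\Phi(Q)=\int_{\mathbb R}\prod_{i=1}^n\phi\big(\tilde w_Q(s_i+c)-w_P(s_i)+4\zeta\big)\,dc.$$

The integrand vanishes whenever $\tilde w_Q(s_1+c)=0$, so its support in $c$ is bounded, locally uniformly in $Q$. Thus $\Phi$ is finite and $C^\infty$, and it vanishes when student and teacher agree. Translating $c$ shows that $\Phi$ is $\preceq$-monotone. By Step 1, it is a sign-aligned divergence.

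For $Q=P$ and $c=0$, every argument of $\phi$ is at least $3\zeta$. Hence $\Phi(P)>0$.

For $Q=P'$ and any $c$, choose $s$ attaining $\gamma(c)$. Then $w_P(s)\ge8\zeta$, so some $s_i$ is within $\zeta$ of $s$. The $i$-th argument of $\phi$ is at most

$$\big(w_{P'}(s+c)+2\zeta\big)-\big(w_P(s)-\zeta\big)+4\zeta\le-\zeta.$$

Hence $\Phi(P')=0$.

The derivative $\partial\Phi/\partial z_k$ has weakly the sign of $q_k-p_k$, and it vanishes when $q_k=p_k$. So $D=\Phi+\varepsilon\,\mathrm{FKL}$ satisfies SLSM for every $\varepsilon>0$. For small $\varepsilon$ we have $D(P)>D(P')$, and (d) fails.

The last assertion of the theorem follows from Step 1 and (a) ⇒ (c). □

### A.3 PROOF OF PROPOSITION 1 (SIMULTANEOUS DESCENT)

*Proof.* Let $Y=R_P$, and let $X$ equal $r_k^{1-\theta_k}$ at token $k$. Then $X$ is a positive multiple of the updated ratio variable, and it lies between $Y$ and $\mathbb EY=1$. Apply Lemma 2 and Theorem 1. □

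### A.4 PROOF OF THEOREM 2 (ADDITIVE SIGN-ALIGNED DIVERGENCES)

*Proof.* Every $a\,\mathrm{FKL}+b\,H$ with $a,b\ge0$ is sign-aligned by Theorem 1.

For the converse, we use Theorem 2 of Mu et al. (2021). It provides finite Borel measures $m_0,m_1$ on $[1/2,\infty]$ such that, on pairs with bounded log-likelihood ratio,

$$D(p,q)=\int\mathcal R_t(p\|q)\,dm_0(t)+\int\mathcal R_t(q\|p)\,dm_1(t).$$

Here $\mathcal R_t(p\|q)=(t-1)^{-1}\log N_t$ is the Rényi divergence, with $N_t=\sum_jp_j^tq_j^{1-t}$. It is extended by continuity to $t=1$ and $t=\infty$.

**Step 1: Differentiate at a Matched Token**

Suppose $q\ne p$ and $q_1=p_1$, so that $\ell_{\min}<\ell_1<\ell_{\max}$. Direct differentiation gives $\partial_{z_1}\mathcal R_t(p\|q)=p_1u_t$ and $\partial_{z_1}\mathcal R_t(q\|p)=-p_1v_t$, where

$$u_t=1-\frac1{N_t},\qquad v_t=\frac{t}{t-1}\Big(1-\frac1{N_{1-t}}\Big),\qquad v_1=\mathrm{RKL},\qquad u_\infty=v_\infty=1.$$

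We have $v_t\ge0$ for all $t$. Also $u_t\le0$ for $t<1$, and $0\le u_t\le1$ for $t\ge1$.

We may differentiate under the integrals. At any pair, the first derivative is a difference of two probabilities. The second is $\frac t{t-1}(\rho_1-q_1)$, where $\rho$ is the distribution with $\rho_j\propto q_je^{(t-1)\ell_j}$. Since $|\rho_1-q_1|\le\min\{1,|t-1|H\}$, both derivatives are locally bounded, uniformly in $t$.

Sign alignment makes $q_1=p_1$ a minimum along $z_1$. Therefore

$$\int u_t\,dm_0=\int v_t\,dm_1. \tag{10}$$

**Step 2: Remove the Low Orders**

Take $p=(\varepsilon,1-2\varepsilon,\varepsilon)$ and $q=(\varepsilon,\varepsilon,1-2\varepsilon)$, and let $\varepsilon\to0$. Then $-u_t\to\infty$ for $t<1$, and $v_t\to\infty$ for $t\le1$. By Eq. (10),

$$\int_{[1/2,1)}(-u_t)\,dm_0+\int v_t\,dm_1\le m_0([1,\infty]).$$

Fatou's lemma gives $m_0([1/2,1))=m_1([1/2,1])=0$.

**Step 3: Remove the Finite Orders Above One**

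Take $p=(\frac12,\frac12-e^{-1/\varepsilon},e^{-1/\varepsilon})$ and $q=(\frac12,\frac12-\varepsilon,\varepsilon)$. For $1<t<\infty$, we have $u_t\to0$ and $v_t\to t/(t-1)>1$. Also $u_1=0$. Dominated convergence on the left of Eq. (10) and Fatou's lemma on the right give

$$m_0(\{\infty\})\ge m_1((1,\infty]).$$

Now exchange $p$ and $q$. Then $u_t\to1$ and $v_t\to0$ for $1<t<\infty$. Moreover $v_t\le\min\{t/(t-1),\,t\ell_{\max}\}\le2$ for small $\varepsilon$. Dominated convergence gives $m_0((1,\infty])=m_1(\{\infty\})$.

Together these relations force $m_0((1,\infty))=m_1((1,\infty))=0$ and $m_0(\{\infty\})=m_1(\{\infty\})$. Finally, $\mathcal R_1(p\|q)=\mathrm{FKL}$ and $\mathcal R_\infty(p\|q)+\mathcal R_\infty(q\|p)=H$. □

### A.5 PROOF OF THEOREM 3 (MODE DROPPING IS THE WORST CASE)

*Proof.* **Part (i).** For $s\in[-H(P),0]$, Eq. (1) gives

$$w_{P'}(s)\ge p'(U)-e^{-s}q'(U)\ge\mathrm{TV}(P).$$

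The profile of $P$ has width $H(P)$ and height $\mathrm{TV}(P)$, so a translate of it lies below $w_{P'}$. Theorem 1 gives $D(P)\le D(P')$.

By sign alignment, $D(P_{\delta,\varepsilon})$ is nondecreasing as $\varepsilon\downarrow0$, so the limit in Eq. (3) exists in $[0,\infty]$. Each $P_{\delta,\varepsilon}$ has total variation below $\delta$. Conversely, if $\mathrm{TV}(P)<\delta$, the comparison just proved applies to $P'=P_{\delta,\varepsilon}$ for small $\varepsilon$. This proves Eq. (3).

**Part (ii).** Fix $\beta\in(0,\delta)$ and put

$$\rho=\frac{\beta\varepsilon}{(1-\beta)(\delta-\beta)},\qquad P=\big((\rho,1-\rho),(\beta,1-\beta)\big).$$

For small $\varepsilon$, we have $\mathrm{TV}(P)\le\beta$ and $e^{H(P)}\le(\delta-\beta)/\varepsilon$. Part (i) gives

$$D(P_{\delta,\varepsilon})\ge D(P)\ge\lambda\,\mathrm{RKL}(P)=\lambda\beta\log(1/\varepsilon)+O(1).$$

Meanwhile $\mathrm{FKL}(P_{\delta,\varepsilon})=\delta\log(1/\varepsilon)+O(1)$. Let $\varepsilon\to0$ and then $\beta\uparrow\delta$.

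**Part (iii).** Consider an under-allocated token with teacher mass $\pi$ and ratio $r$. Its probability $x$ satisfies $dx=x(1-x)\,dz$ when its own logit changes. An aligned move on this token therefore lowers $D$ by at most

$$L\int_{r\pi}^{\pi}\frac{\log(\pi/x)}{1-x}\,dx\le\frac{L\pi}{1-\pi}(1-r+r\log r)\le\frac{L\pi}{1-\pi}(1-r)^2. \tag{11}$$

Splitting a token proportionally and merging tokens of equal ratio are mutually inverse channels, so they preserve $D$. Split the first token of $P_{\delta,\varepsilon}$ into $n$ equal pieces. Make an exact move on one piece, and call it the *repaired token*. Then treat each remaining piece in turn:

1. Raise its logit until its ratio equals that of the repaired token. The latter ratio starts at $1$ and decreases, so this move is aligned. The piece's probability stays at most $\delta/n$, so the common ratio is at least $1-\delta/n$.
2. Merge the piece into the repaired token, and make an exact move on the merged token.

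At the end, $q=p$. Each of the $n$ moves on a piece has $\pi=\delta/n$. Each move on a merged token has $\pi\le\delta$ and $1-r\le\delta/n$. By Eq. (11),

$$D(P_{\delta,\varepsilon})\le\frac{L\delta}{1-\delta/n}+n\cdot\frac{L\delta}{1-\delta}\Big(\frac\delta n\Big)^2.$$

Letting $n\to\infty$ gives $D(P_{\delta,\varepsilon})\le L\delta$. By Eq. (3), $D(P)\le L\delta$ for every $\delta\in(\mathrm{TV}(P),1)$. Let $\delta\downarrow\mathrm{TV}(P)$. □

### A.6 PROOF OF THEOREM 4 (CLIPPED REVERSE KL)

*Proof.* Write $D=D_{\text{c-RKL}}$ and $\psi(c)=\sum_kq_k\min(\ell_k,c)$.

**Step 1: Locate the Clipping Level**

If $q=p$, then $\tau=0$. Otherwise $\psi$ is strictly increasing up to $\ell_{\max}$ and constant afterwards, with $\psi(0)=S^-<0$ and $\psi(\ell_{\max})=\mathrm{RKL}>0$. So $\tau$ is its unique zero, and $0<\tau<\ell_{\max}$.

Next, $\min(x,1)\ge1-e^{-x}$, with equality only at $x=0$. For $q\ne p$ this gives $\psi(1)>\sum_k(q_k-p_k)=0$, so $\tau<1$.

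Finally, $\psi(c)=\min_C\,[\,q(C)c+\sum_{k\notin C}q_k\ell_k\,]$, where $C$ ranges over token sets. The empty set contributes $\mathrm{RKL}\ge0$. Hence the smallest $c$ with $\psi(c)\ge0$ is

$$\tau=\max_{C\ne\emptyset}\frac{-\sum_{k\notin C}q_k\ell_k}{q(C)}. \tag{12}$$

In particular, $\tau$ is continuous in $z$. For $q\ne p$ the maximum is attained at $C=\{k:\ell_k>\tau\}$, which proves Eq. (7).

**Step 2: Compute the Value**

Let $J(c)$ be the integral in Eq. (4). Put $F(t)=t\log t-t+1$ for $t\le1$, and $F(t)=0$ for $t\ge1$. Then $F'(t)=\min(\log t,0)$, and Lemma 1(ii) gives

$$J(c)=\sum_kp_kF(e^{-c}r_k)-F(e^{-c}).$$

It follows that $J'(c)\ge0$ for $c\le0$, and $J'(c)=-e^{-c}\psi(c)$ for $c\ge0$. So $J$ is maximized at $\tau$.

The integral form also gives $J'=w_P-J$. Therefore $D=J(\tau)=w_P(\tau)$, which is the value in Eq. (6).

Eq. (4) is $\preceq$-monotone and vanishes at $q=p$. By Theorem 1, $D$ is a sign-aligned divergence.

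**Step 3: Compute the Gradient**

Define the $C^1$ function

$$\hat J(z)=\sum_kp_kF(e^{z_k}/p_k)-F\Big(\sum_ke^{z_k}\Big).$$

Then $D(z)=\max_c\hat J(z-c\mathbf 1)$, and $c(z)=\log\sum_ke^{z_k}+\tau$ is a continuous maximizer. Optimality gives

$$\hat J(z'-c(z)\mathbf 1)-\hat J(z-c(z)\mathbf 1)\le D(z')-D(z)\le\hat J(z'-c(z')\mathbf 1)-\hat J(z-c(z')\mathbf 1).$$

As $z'\to z$, both bounds equal $\langle\nabla\hat J(z-c(z)\mathbf 1),z'-z\rangle+o(\|z'-z\|)$. So $D$ is $C^1$, with

$$G_k=e^{-\tau}q_k\big[F'(e^{-\tau}r_k)-F'(e^{-\tau})\big]=e^{-\tau}q_k\min(\ell_k,\tau).$$

Parts (i) and (ii) now follow from Step 1 and Eq. (5).

**Step 4: Bound the Value**

The upper bounds are $D=w_P(\tau)\le\mathrm{TV}$ and $D=J(\tau)\le e^{-\tau}\mathrm{RKL}$.

For the lower bounds, first note that $D\ge J(\ell_{\max})=e^{-\ell_{\max}}\mathrm{RKL}$. Since $F''\ge1$ on $(0,1)$, Cauchy–Schwarz also gives

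$$D\ge J(0)=\sum_{r_k<1}p_kF(r_k)\ge\frac12\sum_{r_k<1}p_k(1-r_k)^2\ge\frac12\mathrm{TV}^2.$$

On $P_{\delta,\varepsilon}$ we have $\delta F(\varepsilon/\delta)=J(0)\le D\le\delta$, so $D\to\delta$. This proves (iii).

**Step 5: Bound the Lipschitz Constant**

Move along a segment in logit space with velocity $v$, where $\|v\|_\infty\le1$. By Eq. (12), $\tau$ is a maximum of finitely many analytic functions. After removing finitely many points, the segment therefore splits into intervals on which $\tau$ is analytic and $C=\{k:\ell_k>\tau\}$ is constant. If $C$ is empty on an interval, then $q=p$ and $G=0$ there.

On any other interval, put $\xi_k=v_k-\sum_jq_jv_j$. Then

$$\dot\ell_k=\xi_k,\qquad\dot q_k=q_k\xi_k,\qquad|\xi_k|\le2,\qquad\sum_kq_k\xi_k=0,\qquad\sum_kq_k|\xi_k|\le1.$$

Let $m_k=\min(\ell_k,\tau)$ and $\mu=\sum_kq_k|m_k|$. By Eq. (5), $\mu=2|S^-|$. Since $r\log(1/r)\le\min\{1-r,1/e\}$, we have $\mu\le2\min\{\mathrm{TV},1/e\}$. Also $q(C)\ge D\ge\mathrm{TV}^2/2$, by Eq. (6) and Step 4. Hence $\mu^2\le8q(C)$.

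Differentiating $\sum_kq_km_k=0$ gives

$$q(C)\dot\tau=\sum_{k\in C}q_k\xi_k-\sum_kq_kv_km_k,$$

so $q(C)|\dot\tau|\le2q(C)+\mu$. Differentiating $G_k=e^{-\tau}q_km_k$ now yields

$$\|\dot G\|_1\le\mu|\dot\tau|+2\mu+1+q(C)|\dot\tau|\le(2\mu+8)+2\mu+1+(2+\mu)\le11+\frac{10}e<15.$$

Since $G$ is continuous, integrating along the segment proves (iv).

**Step 6: Prove Convergence**

By (i) and (ii), a gradient step with $\eta\in(0,1]$ has the form in Proposition 1, with $\theta_k>0$ whenever $\ell_k\ne0$. It therefore increases no sign-aligned divergence.

If $q\ne p$, all the numbers $(1-\theta_k)\ell_k$ lie strictly inside $(\ell_{\min},\ell_{\max})$, so $H$ strictly decreases. For fixed $p$, the sublevel sets of $H$ are compact subsets of the open simplex, and the update is continuous. Along the iterates, $H$ decreases to a limit. At any limit point of the iterates, one further step must leave $H$ unchanged, so that point is $p$. This proves (v). □
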